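# Separate Koopman Dictionaries under Periodic Forcing Merge into a Common One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric Koopman decomposition uses one dictionary for all values of a parameter. We ask how much this restriction costs. Suppose that under each periodic parameter schedule, the system sampled once per period has its own exact dictionary of at most $d$ functions. We prove that a common dictionary then exists whenever the parameter acts through finitely many generators. Its size is bounded independently of the state space, and no smoothness or invertibility is needed. For accessible analytic systems with $n$ states and arbitrary parameter dependence, $\binom{n+d-1}{n}$ functions suffice, and this number is attained for every $d$ and every odd $n$. For analytic systems of either kind, a single random periodic input almost surely determines whether a common dictionary exists. The dimension-free bound also holds for approximate dictionaries.

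**Keywords.** Koopman operator, invariant subspace, periodic forcing, bilinear realization, Burnside problem

**MSC codes.** 47N70, 37N35, 93B15, 17B30

## 1. Introduction

A Koopman model represents non-linear dynamics by a matrix acting on a dictionary of observables. When the dynamics depend on a parameter, one can fit a separate dictionary to each operating regime, or keep one dictionary and let only the matrix vary. Guo, Korda, Kevrekidis and Li [8] take the second route, with models
$$\Psi(x_{k+1})=K(u_k)\Psi(x_k),$$
and use separately trained dictionaries as a baseline. They prove that a sufficiently large common dictionary approximates one step of the prescribed observables. Krishnan and Deka [11] advocate parameter-dependent dictionaries instead. They give two systems with exact separate dictionaries and no common one of the same size.

We study a question raised by this comparison, which we have not found in the literature:

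*If separate dictionaries succeed for every periodic parameter schedule, must a common dictionary exist, and how much larger must it be?*

Periodic schedules are the natural range of the baseline, because sampling once per period makes the system autonomous. The hypothesis imposes no relation between the dictionaries of different schedules. For arbitrary families of maps the question contains the Burnside problem for groups, and the answer is negative. We show that the answer is positive when the maps come from continuous-time dynamics with finitely many generators, or from an accessible analytic system. The main step converts recurrences satisfied by one sampled observable into polynomial equations satisfied by every element of the Lie algebra of Koopman generators.

Section 2 defines the two dictionary sizes. Section 3 states the results and compares them with earlier work. Section 4 treats optimality, the role of the assumptions, and a benchmark from [8]. The proofs are in the appendices.

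## 2. Koopman operator family for periodically forced systems

### 2.1. Parametric dynamics and schedules

Let $X$ be a topological space and $U$ a set of parameters. Each $u\in U$ defines a semiflow $\varphi_u^t:X\to X$, jointly continuous in $(t,x)\in[0,\infty)\times X$. The main example is a forward complete equation $\dot x=F(x,u)$, but $X$ may be infinite-dimensional. The sampled systems of [8] are $f(\cdot,u)=\varphi_u^{\Delta t}$.

A *schedule* is a list $w=((u_1,t_1),\dots,(u_k,t_k))$ with $u_i\in U$ and $t_i\ge0$. Its period map and its size are
$$f_w=\varphi_{u_k}^{t_k}\circ\cdots\circ\varphi_{u_1}^{t_1},\qquad |w|=k+t_1+\dots+t_k .$$
Writing $\mathcal S_u^t\phi=\phi\circ\varphi_u^t$, the Koopman operator of $f_w$ is
$$\mathcal K(w)=\mathcal S_{u_1}^{t_1}\cdots\mathcal S_{u_k}^{t_k}.$$

### 2.2. Separate and common dictionaries

Fix continuous observables $g=(g_1,\dots,g_{N_y}):X\to\mathbb R^{N_y}$, and set
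$$H_w=\operatorname{span}\{g_i\circ f_w^{\,j}: i\le N_y,\ j\ge0\},\qquad H=\operatorname{span}\{g_i\circ f_w: i\le N_y,\ w\text{ a schedule}\}.$$
The space $H_w$ is the smallest $\mathcal K(w)$-invariant space containing the $g_i$. The space $H$ is the smallest one that is invariant for all schedules at once. Define
$$d(w)=\dim H_w,\qquad d_*=\sup_w d(w),\qquad N_*=\dim H .$$
These dimensions are the same when computed in $L^2$ of a measure of full support, provided the functions belong to that space.

If $N_*<\infty$, a basis $\Psi$ of $H$ gives matrices $B$ and $A_u$ such that
$$g=B\Psi,\qquad \Psi\circ f_w=K(w)\Psi,\qquad K(w)=e^{t_kA_{u_k}}\cdots e^{t_1A_{u_1}}. \tag{2.1}$$
This is an exact parametric Koopman decomposition, with $K(u)=e^{\Delta tA_u}$. Clearly $d_*\le N_*$. Our problem is to bound $N_*$ in terms of $d_*$.

## 3. From separate invariant subspaces to a common one

### 3.1. A bound independent of the state space

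**Theorem 3.1.** *For every $d\ge1$ there is an integer $\ell=\ell(d)$ with the following property. If $d_*\le d$, then*
$$L_u\phi=\frac{d}{dt}\Big|_{t=0}\mathcal S_u^t\phi$$
*exists and belongs to $H$ for every $\phi\in H$, and $H$ is spanned by the functions $L_{u_1}\cdots L_{u_k}g_i$ with $0\le k<\ell$. In particular, if the operators $L_u$ span a space of dimension at most $m$, then*
$$N_*\le N(d,m):=d\,(1+m+\dots+m^{\ell-1}).$$

The proof is in Appendices A and B. The last assumption holds if $|U|\le m$. It also holds if $F(x,u)=\sum_{i=1}^m h_i(u)F_i(x)$, with $F_i$ and $g$ smooth and $h_i$ arbitrary. Every equation tested in [8] has this form with $m\le4$, whatever the spatial mesh.

For fixed $d$ the bound is polynomial in $m$. Section 4.1 shows that its degree cannot be less than $d-1$.

### 3.2. The optimal size for accessible systems

In finite dimension we obtain an explicit bound, with no condition on how $F$ depends on $u$. Write $\mathcal R(x_0)=\{f_w(x_0):w\text{ a schedule}\}$ for the reachable set.

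**Theorem 3.2.** *Let $X$ be a connected $n$-dimensional manifold, and let $g$ and the forward complete fields $F(\cdot,u)$ be smooth. Assume that for some $x_0$ one of the following holds:*

1. *$\mathcal R(x_0)$ is dense.*
2. *$X$, $g$ and the fields are real analytic, and $\mathcal R(x_0)$ has an interior point.*

*If $d_*\le d$, then*
$$N_*\le\binom{n+d-1}{n}.$$
*For every $d\ge1$ and every odd $n$, equality holds for some controllable polynomial system.*

The bound is proved in Appendix C and the equality in Section 4.1. Thus a common dictionary never needs more functions than there are monomials of degree less than $d$, although its elements need not be polynomials.

### 3.3. A single random input

For analytic systems, there is no need to assume a uniform bound or to examine all schedules. Let $X\subset\mathbb R^n$ be open and connected, let $U=(-1,1)^{N_u}$, and let $F$ and $g$ be real analytic. Assume that solutions exist for all positive times under piecewise continuous inputs with values in compact subsets of $U$.

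For a waveform $v:[0,1]\to U$, let $f_{T,v}$ be the time-$T$ map under the input $u(t)=v(t/T)$. Define $d(T,v)$ from $f_{T,v}$ as in Section 2.2.

Let $e_0,e_1,\dots$ enumerate the functions $1,\cos2\pi js,\sin2\pi js$, $j\ge1$. Fix $a_k>0$ with $\sum a_k<1$, and draw
$$v_\xi=\sum_{k\ge0}a_k\xi_ke_k,$$
where the $\xi_k$ are independent and uniform on $U$.

**Theorem 3.3.** *There is an at most countable set $E\subset(0,\infty)$ such that, for each $T\notin E$,*
$$d(T,v_\xi)=d_*\quad\text{almost surely},$$
*including when $d_*=\infty$. Suppose also that the fields $F(\cdot,u)$ span a finite-dimensional space, or that some reachable set has an interior point. Then, for each $T\notin E$, exactly one of the following holds:*

1. *A common dictionary (2.1) exists.*
2. *Almost surely, no finite-dimensional Koopman-invariant space of $f_{T,v_\xi}$ contains all the $g_i$.*

The proof is in Appendix D. In the first case, the size of the one random dictionary bounds the size of the common one, by Theorem 3.1 or 3.2.

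### 3.4. Approximate dictionaries

Learned dictionaries are rarely exact. Since Theorem 3.1 is uniform over state spaces, it has an approximate version. Call a system *$\Lambda$-regular* if $X$ is a metric space and
$$\operatorname{dist}(\varphi_u^tx,x)\le\Lambda t,\qquad \operatorname{Lip}(\varphi_u^t)\le e^{\Lambda t},\qquad \|g\|_\infty\le\Lambda,\qquad \operatorname{Lip}(g)\le\Lambda .$$

**Theorem 3.4.** *Given $d,m,N_y,\Lambda$ and $\delta>0$, there is $\varepsilon>0$ such that the following holds for every $\Lambda$-regular system with $|U|=m$.*

*Suppose that for each $w$ with $|w|\le1/\varepsilon$, the functions $g_i\circ f_w^{\,j}$, $0\le j\le d$, lie within uniform distance $\varepsilon$ of some function space of dimension at most $d$. Then there are a dictionary $\Psi$ of at most $N(d,m)$ functions, each of the form $g_i\circ f_{w'}$, and matrices $B,A_u$ such that*
$$\|g\circ f_w-BK(w)\Psi\|_\infty+\|\Psi\circ f_w-K(w)\Psi\|_\infty\le\delta\quad\text{whenever } |w|\le1/\delta. \tag{3.1}$$

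The proof is in Appendix E. The hypothesis holds if each such schedule has its own $d$-dimensional Koopman model that predicts $d$ periods with error at most $\varepsilon$. The size of the common dictionary does not grow with the accuracy or the horizon, and $\varepsilon$ does not depend on the state dimension.

### 3.5. Relation to earlier work

The link between bilinear realizations and finite-dimensional observation spaces is classical; see Fliess and Kupka [7]. Sontag [13] derives bilinear realizability from a single input–output differential equation that is affine in the output. That equation holds at all times, whereas our hypothesis provides only an unrelated sampled recurrence for each schedule. Katayama and Susuki [10] pass from a linear embedding of one vector field to a bilinear embedding of the system. They assume that the generated Lie algebra is finite-dimensional, that the field lies in a nilpotent ideal, and that the relevant eigenvalues have finite multiplicity. We make none of these assumptions.

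The closest algebraic result is that of Belabbas [3], which extends [4]: a finitely generated Lie algebra consisting of locally finite derivations of a finitely generated commutative algebra in characteristic zero is finite-dimensional. There, every Lie element is assumed to have a finite orbit span on every regular function. Here there is no algebraic structure, and only the forward period maps acting on $g$ are constrained. For functions on groups, the unipotent condition $(\mathcal K-I)^dg=0$ is studied by Almira and Shulman [2] and by Shulman [12].

Theorem 3.1 uses two theorems of Zelmanov [14, 15], stated in Appendix B. Theorem 3.2 does not depend on them.

## 4. Examples

### 4.1. Optimality of the bounds

Let $n=2k+1$, with state $(p,q,z)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$. Consider Brockett's nonholonomic integrator with one extra input:
$$\dot p=a,\qquad \dot q=b,\qquad \dot z=b\cdot p-a\cdot q+c,\qquad u=(a,b,c)\in(-1,1)^n. \tag{4.1}$$
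Its period maps are exactly the maps
$$f(p,q,z)=(p+\alpha,\ q+\beta,\ z+\lambda),\qquad \lambda=\beta\cdot p-\alpha\cdot q+\gamma,$$
with $\alpha,\beta,\gamma$ arbitrary. In particular, the system is controllable. Since $\lambda\circ f=\lambda$, we have $z\circ f^j=z+j\lambda$.

Take $g=z^{d-1}$. All the $g\circ f^j$ lie in the span of the $d$ functions $z^i\lambda^{d-1-i}$, so $d_*\le d$. On the other hand, $H$ is spanned by the functions $(z+\lambda)^{d-1}$, and hence by their coefficients as polynomials in $(\alpha,\beta,\gamma)$. These coefficients are nonzero multiples of all the monomials in $(p,q,z)$ of degree less than $d$. Therefore $N_*=\binom{n+d-1}{n}$, which proves the last assertion of Theorem 3.2.

The growth rate $d^n$ is optimal for every fixed $n$, even or odd. Indeed, $\dot x=u$ with $g=(x_1\cdots x_n)^k$ has $d_*\le nk+1$ and $N_*=(k+1)^n$.

For Theorem 3.1, take coordinates $x_\sigma$ indexed by the words of length less than $d$ in $m$ letters. In mode $i$, let $\dot x_\sigma=x_{i\sigma}$, where words of length $d$ give zero. Let $g=x_\emptyset$. On linear functions $(\mathcal K(w)-I)^d=0$, so $d_*\le d$, while $N_*=1+m+\dots+m^{d-1}$.

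### 4.2. The role of the assumptions

In each of the following examples, no finite common dictionary exists.

**Constant parameters are not enough.** Take the two fields $(x_2^2,0)$ and $(0,x_1^2)$ on $\mathbb R^2$, with $g(x)=x$. Each has an exact dictionary of three functions. Their alternating compositions have unbounded degree.

**Continuous time is needed.** Let $\Gamma$ be an infinite two-generator group of finite exponent $r$ [1], acting by shifts on $\{0,1\}^\Gamma$. Let $g$ be the coordinate at the identity. Every composition of the two generating maps has a dictionary of size at most $r$. A common invariant space contains all the coordinates.

**Accessibility and the finite span condition cannot both be dropped.** Take $\dot x_1=0$, $\dot x_2=e^{ux_1}$, $u\in(-1,1)$, and $g=x_2$. Then $d_*=2$, but $H$ contains every $e^{ux_1}$.

**One trajectory at a time is not enough.** In (4.1), take $n=3$ and $g=e^z$. Every sampled output $g(f^jx)=e^{z}e^{j\lambda(x)}$ is a geometric sequence, so one dynamic mode fits it exactly. However, the functions $e^{z+\lambda}$ span an infinite-dimensional space.

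**Exceptional periods occur.** For $\ddot x+x=u$ and $T=\pi$, every period map is a point reflection of the phase plane. Hence $g=e^x$ has $d(\pi,v)\le2$ for all $v$. Yet $H$ contains $e^{x\cos t+\dot x\sin t}$ for all $t\ge0$.

### 4.3. The Van der Pol–Mathieu equation

Theorem 3.3 turns a bracket computation into a statement about period maps that have no closed form. In the coordinates $x=x_1$, $y=x_2-2x_1+\frac23x_1^3$, the Van der Pol–Mathieu benchmark of [8] is
$$F(\cdot,u)=F_0+u\,\partial_y-2\mu u^2x\,\partial_y,\qquad F_0=\big(y+2x-\tfrac23x^3\big)\partial_x-(1-\mu)x\,\partial_y .$$
It is forward complete, because $\frac{d}{dt}(x^2+y^2)\le C(1+x^2+y^2)$.

**Proposition 4.1.** *Fix $\mu\in\mathbb R$ and a nonconstant analytic function $g$ on $\mathbb R^2$. For all but countably many $T$, almost surely $d(T,v_\xi)=\infty$.*

*Proof.* The Lie algebra $\mathfrak f$ generated by the fields contains $F_0$, $\partial_y$ and $\mu x\partial_y$. It therefore contains $[\partial_y,F_0]=\partial_x$ and $[\partial_x,[\partial_x,F_0]]=-4x\partial_x$. The four monomials in $F_0$ have distinct eigenvalues under $\operatorname{ad}(x\partial_x)$, so $x^3\partial_x$ and $(1-\mu)x\partial_y$ lie in $\mathfrak f$. Thus $\mathfrak f$ contains $x\partial_y$ and the algebra $\mathbb R[x]\partial_x$.

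Suppose $H$ is finite-dimensional. The Lie algebra $\mathbb R[x]\partial_x$ is simple and infinite-dimensional, so it acts as zero on $H$. Then $\partial_y=[\partial_x,x\partial_y]$ also acts as zero, and $g$ is constant. Hence $N_*=\infty$, and Theorem 3.3 applies. ∎

## 5. Conclusion

For sampled flows with finitely many generators, and for accessible analytic systems, separate Koopman dictionaries of bounded size can always be replaced by one common dictionary. Parameter independence affects the size of an exact model, within the bounds above, but not its existence.

Three quantitative questions remain open. Our $\ell(d)$ is very large, and we have only shown that $\ell(d)\ge d$ is necessary. The tolerance $\varepsilon$ in Theorem 3.4 comes from compactness and is not explicit. In even dimension, we have determined the growth rate of the largest $N_*$ but not its exact value.

## Appendix A. From period maps to generators

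Call an operator, or an element of an algebra, *$d$-algebraic* if it is annihilated by a nonzero polynomial of degree at most $d$.

**Lemma A.1.** *Suppose $d_*\le d$. Then each $L_u:H\to H$ is well defined, and $\mathcal S_u^t=e^{tL_u}$ on $H$. Every element of the Lie algebra $\mathfrak g\subset\operatorname{End}(H)$ generated by the $L_u$ is $d$-algebraic.*

*Proof.* Let the monoid $\mathcal M=\{\mathcal K(w)\}$ act componentwise on $\mathcal C=C(X;\mathbb R^{N_y})$. Say that $h\in\mathcal C$ has *$R$-order at most $d$* if $h,Rh,\dots,R^dh$ are linearly dependent. Equivalently, all the $R^jh$ span a space of dimension at most $d$. Let $\mathcal G$ be the set of $h$ with this property for every $R\in\mathcal M$. By the Cayley–Hamilton theorem on $H_w$, we have $g\in\mathcal G$.

Linear dependence of $d+1$ elements of $\mathcal C$ is equivalent to the vanishing of all determinants formed from point values of their components. It is therefore preserved under pointwise limits and under analytic continuation in a parameter.

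**Step 1: $\mathcal G$ is invariant.** Fix $h\in\mathcal G$ and $u\in U$, and write $\mathcal S^t=\mathcal S_u^t$. If $t_0,\dots,t_d\ge0$ are rational with common denominator $N$, the vectors $\mathcal S^{t_i}h$ are iterates of $h$ under $\mathcal S^{1/N}$, so they are dependent. By continuity this holds for all $t_i\ge0$. Hence
$$W=\operatorname{span}\{\mathcal S^th:t\ge0\}$$
has dimension at most $d$. Finitely many point values give coordinates on $W$. Thus $\mathcal S^t|_W$ is a continuous matrix semigroup, and equals $e^{tL}$ for some $L$. Put $h_t=e^{tL}h$ for $t\in\mathbb R$.

Let $R\in\mathcal M$ and $\epsilon>0$. For $0\le t\le\epsilon$,
$$(\mathcal S^\epsilon R)^jh_t=\mathcal S^t\big(\mathcal S^{\epsilon-t}R\,\mathcal S^t\big)^jh .$$
The operator in parentheses on the right lies in $\mathcal M$. So $h_t$ has $\mathcal S^\epsilon R$-order at most $d$ for $t\in[0,\epsilon]$, and by analytic continuation for all $t\in\mathbb R$.

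Now fix $t$ and let $\epsilon\to0$. Joint continuity gives $(\mathcal S^\epsilon R)^jh_t\to R^jh_t$ pointwise. Thus $h_t\in\mathcal G$.

**Step 2: passage to a group.** Let $V=\operatorname{span}\{Rg:R\in\mathcal M\}$. By Step 1, each $Rg$ lies in $\mathcal G$. So, for each $u$, every element of $V$ lies in a finite-dimensional subspace of $V$ that is invariant under all $\mathcal S_u^t$. Consequently $L_u$ and $e^{tL_u}$, $t\in\mathbb R$, are defined on $V$, with $e^{tL_u}=\mathcal S_u^t$ for $t\ge0$.

For a finite sequence $\pi=(u_1,\dots,u_k)$ and $t\in\mathbb R^k$, put
$$E_\pi(t)=e^{t_1L_{u_1}}\cdots e^{t_kL_{u_k}}.$$
These operators form a group $G$. By induction on $k$, for each $h\in V$ the map $t\mapsto E_\pi(t)h$ is analytic with values in a finite-dimensional space. Repeating $\pi$ gives the same for $E_\pi(t)^jh$.

Analytic continuation from $t\in(0,\infty)^k$ shows that $g$ has $R$-order at most $d$ for all $R\in G$. Since $R^jQg=Q(Q^{-1}RQ)^jg$, the same is true of $Qg$ for every $Q\in G$.

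**Step 3: each $R\in G$ is $d$-algebraic on $V$.** This step is a variant of Kaplansky's lemma on locally algebraic operators [9], with the bound known only on one orbit.

The space $W_\pi=\operatorname{span}\{E_\pi(t)g:t\in\mathbb R^k\}$ is spanned by finitely many vectors of finite $R$-order. Hence $P(R)W_\pi=0$ for some polynomial $P\ne0$. The minimal polynomial of $R$ at $E_\pi(t)g$ is a monic divisor $q$ of $P$ of degree at most $d$, and there are finitely many such divisors. The zero sets of the corresponding analytic maps
$$t\mapsto q(R)E_\pi(t)g$$
cover $\mathbb R^k$, so one of these maps vanishes identically. Therefore
$$I_\pi=\{q:\deg q\le d,\ q(R)W_\pi=0\}$$
is a nonzero vector space.

Concatenation gives $W_\pi+W_{\pi'}\subset W_{\pi\pi'}$, and so $I_{\pi\pi'}\subset I_\pi\cap I_{\pi'}$. An $I_\pi$ of least dimension is thus contained in every $I_{\pi'}$. Since the $W_{\pi'}$ span $V$, every $q$ in this $I_\pi$ satisfies $q(R)=0$.

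**Step 4: passage to the Lie algebra.** Consider curves $R(\tau)=E_\pi(p(\tau))$, where $p$ is a polynomial map with $p(0)=0$. Products and inverses of such curves are of the same kind. Multiplying the exponential series gives a formal expansion of $R(\tau)$ with coefficients in $\operatorname{End}(V)$. By Step 2, applying this expansion to any $h\in V$ gives the Taylor series of $R(\tau)h$.

Say that the curve *yields $Z$ with exponent $a\ge1$* if $R(\tau)=I+\tau^aZ+O(\tau^{a+1})$. The curve $e^{\tau L_u}$ yields $L_u$. If $R_1,R_2$ yield $Z_1,Z_2$ with exponents $a,b$, then
$$R_1(\tau^b)R_2(\tau^a),\qquad R_1(c\tau)^{\pm1},\qquad R_1R_2R_1^{-1}R_2^{-1}$$
yield $Z_1+Z_2$, $\pm c^aZ_1$ and $[Z_1,Z_2]$, respectively. So every Lie polynomial $Z$ in the $L_u$ is yielded by some curve.

By Step 3, for $\tau>0$ the operator $Z_\tau=\tau^{-a}(R(\tau)-I)$ is annihilated by a polynomial $q_\tau$ of degree at most $d$ whose coefficient vector has norm one. Choose $\tau\to0$ along a sequence for which $q_\tau\to q\ne0$. The expansion gives $Z_\tau^jh\to Z^jh$ for all $h\in V$ and all $j$. Hence $q(Z)=0$ on $V$.

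Finally, the components of the elements of $V$ span $H$, and $\mathcal S_u^t$ and $L_u$ act componentwise. The conclusions therefore hold on $H$. ∎

In particular, $\mathcal S_u^t=e^{tL_u}$ is a polynomial in $L_u$ on $H$.

## Appendix B. Proof of Theorem 3.1

We use the following theorems of Zelmanov for Lie algebras over fields of characteristic zero.

- **(Z1)** ([14]; see also [6].) A finitely generated Lie algebra is finite-dimensional if all its operators $\operatorname{ad}Z$ are algebraic of bounded degree.
- **(Z2)** ([15].) For each $k$ there is $c$ such that a Lie algebra satisfying $(\operatorname{ad}Z)^k=0$ for all $Z$ is nilpotent of class at most $c$.

The other facts about Lie algebras used below are standard [5].

**Lemma B.1.** *For every $d$ there is $\ell$ with the following property. Let $\mathcal A$ be a unital real associative algebra generated by finitely many elements $L_i$. Suppose that every element of the Lie algebra $\mathfrak g$ generated by the $L_i$ is $d$-algebraic. Then $\mathcal A$ is spanned by the words in the $L_i$ of length less than $\ell$.*

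*Proof.* **Step 1: finite dimension.** Left and right multiplication by $Z\in\mathfrak g$ commute, and they generate a unital algebra of dimension at most $d^2$. So $\operatorname{ad}Z$ is $d^2$-algebraic, and $\dim\mathfrak g<\infty$ by (Z1). By the Poincaré–Birkhoff–Witt theorem, $\mathcal A$ is spanned by ordered monomials in a basis of $\mathfrak g$. All exponents can be taken less than $d$, so $\dim\mathcal A<\infty$.

Dependence of $1,Z,\dots,Z^d$ is a polynomial condition on $Z$. We may therefore complexify $\mathfrak g$ and $\mathcal A$ without changing the hypothesis or the conclusion. Regard $\mathcal A$ as a faithful $\mathfrak g$-module under left multiplication. Take a Levi decomposition $\mathfrak g=\mathfrak s\oplus\mathfrak r$, with $\mathfrak r$ the solvable radical, and put $\mathfrak n=[\mathfrak g,\mathfrak r]$.

**Step 2: a nilpotent ideal.** Elements of $\mathfrak n$ act nilpotently in every finite-dimensional $\mathfrak g$-module. Hence $Z^d=0$ for $Z\in\mathfrak n$. The matrices
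$$M=\begin{pmatrix}Z&a\\0&0\end{pmatrix},\qquad Z\in\mathfrak n,\ a\in\mathcal A,$$
form a Lie algebra and satisfy $M^{d+1}=0$, so $(\operatorname{ad}M)^{2d+1}=0$. By (Z2), this Lie algebra has class at most $c=c(d)$.

Bracketing $c$ times with the element $(Z,a)=(0,1)$ innermost gives $Z_1\cdots Z_c=0$ for all $Z_i\in\mathfrak n$. Since $[\mathfrak g,\mathfrak n]\subset\mathfrak n$, the space $\mathcal I=\mathfrak n\mathcal A=\mathcal A\mathfrak n$ is an ideal with $\mathcal I^c=0$.

**Step 3: the quotient.** A generic element of a Cartan subalgebra of $\mathfrak s$ separates the weights of the module $\mathcal A$, so there are at most $d$ weights. By faithfulness, each root is a difference of two weights. Thus $\dim\mathfrak s\le2d^2$. As in Step 1, the image of $\mathfrak s$ generates a unital subalgebra $\mathcal B\subset\mathcal A/\mathcal I$ of dimension at most $d^{2d^2}$.

The image of $\mathfrak r$ generates a central unital subalgebra $\mathcal Z$, and $\mathcal A/\mathcal I=\mathcal B\mathcal Z$. The algebra $\mathcal Z$ is a product of local algebras, one for each of its characters $\chi$. A generic element of $\mathfrak r$ separates the characters, so there are at most $d$ factors.

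In the factor of $\chi$, the elements $r-\chi(r)$, $r\in\mathfrak r$, form a vector space that generates the maximal ideal. They are nilpotent and $d$-algebraic, so their $d$-th powers vanish. By polarization, so does any product of $d$ of them. The nilradical $\mathcal N$ of $\mathcal Z$ therefore has codimension at most $d$ and satisfies $\mathcal N^d=0$.

The preimage $\mathcal J\subset\mathcal A$ of $\mathcal B\mathcal N$ is then an ideal with
$$\dim\mathcal A/\mathcal J\le b:=d^{2d^2+1},\qquad \mathcal J^{cd}=0 .$$

**Step 4: shortening words.** In $\mathcal A/\mathcal J$, the spans of the words of length at most $k$ increase strictly until they fill the algebra. So every word $P$ of length $b$ is congruent modulo $\mathcal J$ to a combination $P'$ of shorter words.

Split a word of length $\ell=bcd$ into words $P_1,\dots,P_{cd}$ of length $b$. The identity
$$(P_1-P_1')\cdots(P_{cd}-P_{cd}')=0$$
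expresses it through shorter words. Induction on length completes the proof. ∎

*Proof of Theorem 3.1.* By Lemma A.1, each $\mathcal K(w)$ acts on $H$ as a polynomial in the $L_u$. So $H$ is spanned by words in the $L_u$ applied to the $g_i$. Each word involves finitely many $L_u$, and Lemma B.1 applies to the algebra they generate. Hence words of length less than $\ell$ suffice. The bound on $N_*$ follows because the $g_i$ span a space of dimension at most $d$. ∎

## Appendix C. Proof of Theorem 3.2

The functions in $H$ are smooth, and $L_u$ is differentiation along $F(\cdot,u)$. By Lemma A.1, the Lie algebra $\mathfrak f$ generated by these fields acts on $H$ by $d$-algebraic operators.

The fields in $\mathfrak f$ that vanish at $x_0$ form a subspace $\mathfrak h$ of codimension $r\le n$. Choose a basis $Z_1,\dots,Z_r$ of a complement, and write $Z_a=\sum_i a_iZ_i$ for $a\in\mathbb R^r$. Define
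$$(J\phi)(a)=\sum_{k=0}^{d-1}(Z_a^k\phi)(x_0),\qquad \phi\in H.$$
The linear map $J$ takes values in the polynomials of degree less than $d$ in $r$ variables. That space has dimension at most $\binom{n+d-1}{n}$, so it suffices to prove that $J$ is injective.

Suppose $J\phi=0$. Separating homogeneous parts gives $(Z_a^k\phi)(x_0)=0$ for $k<d$. Since $Z_a$ is $d$-algebraic on $H$, this holds for every $k\ge0$.

We show by induction on $k$ that the form
$$\beta_k(Y_1,\dots,Y_k)=(Y_1\cdots Y_k\phi)(x_0),\qquad Y_i\in\mathfrak f,$$
vanishes. The case $k=0$ is already known. If $\beta_{k-1}=0$, then $\beta_k$ is symmetric, because exchanging adjacent arguments changes it by a value of $\beta_{k-1}$. It vanishes when $Y_1\in\mathfrak h$, and so it descends to a symmetric form on $\mathfrak f/\mathfrak h$. Its diagonal values are $(Z_a^k\phi)(x_0)=0$. By polarization, $\beta_k=0$.

Since $\mathcal K(w)$ is a polynomial in the $L_u$ on $H$, we obtain $\phi(f_w(x_0))=0$ for every $w$. Thus $\phi$ vanishes on $\mathcal R(x_0)$. It follows that $\phi=0$, by continuity under assumption 1 and by analyticity under assumption 2. ∎

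## Appendix D. Proof of Theorem 3.3

The inequality $d(T,v)\ge r$ holds exactly when some determinant
$$D(T,v)=\det\big[g_{i_a}\big(f_{T,v}^{\,j_a}(x_b)\big)\big]_{a,b=1}^r$$
is nonzero. We use two standard properties of differential equations. First, by Gronwall's inequality, $D$ is continuous under $L^1$ convergence of waveforms with values in a fixed compact subset of $U$. Second, $D$ is analytic in $T$ and in finitely many parameters on which a continuous waveform depends affinely.

**Step 1: upper bound.** Step waveforms correspond to schedules. Approximating a continuous $v$ by step functions therefore gives $d(T,v)\le d_*$.

**Step 2: a good waveform.** Fix an integer $r$ with $1\le r\le d_*$. Some determinant $D$ of size $r$ is nonzero at a schedule. By continuity, we may take its total duration $T_0$ to be positive. The Fejér means of its waveform converge in $L^1$ and take values in the convex hull of its range. So $D(T_0,v_0)\ne0$ for a trigonometric polynomial $v_0$ with values in $U$.

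The function $s\mapsto D(T_0,sv_0)$ is analytic near $[0,1]$ and is not identically zero. For a suitable small $s>0$ we thus have $D(T_0,sv_0)\ne0$ and $sv_0=v_\eta$, where $\eta$ is a finitely supported sequence with entries in $U$. The zero set $E_r$ of $T\mapsto D(T,v_\eta)$ is at most countable.

**Step 3: almost every waveform.** Fix $T\notin E_r$. Choose $k$ beyond the support of $\eta$, and so large that $D(T,v)\neq0$ whenever
$$\|v-v_\eta\|_\infty\le\sum_{j>k}a_j,$$
using the maximum norm on $\mathbb R^{N_u}$. For every fixed tail $(\xi_j)_{j>k}$, the function $D(T,v_\xi)$ is analytic in $(\xi_0,\dots,\xi_k)\in U^{k+1}$ and nonzero at $(\eta_0,\dots,\eta_k)$. Its zero set has measure zero. By Fubini's theorem, $d(T,v_\xi)\ge r$ almost surely.

Taking $E=\bigcup_rE_r$ proves the first assertion. Under either additional assumption, Theorem 3.1 or 3.2 shows that $d_*<\infty$ if and only if $N_*<\infty$. This gives the dichotomy. ∎

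## Appendix E. Proof of Theorem 3.4

Suppose the theorem fails for some $\delta$. For each $\nu\ge1$, take a counterexample $(X_\nu,\varphi_\nu,g_\nu)$ with $\varepsilon=1/\nu$ and $U=\{1,\dots,m\}$.

**Step 1: a limit system.** Fix a nonprincipal ultrafilter $\omega$ on $\mathbb N$. On $X=\prod_\nu X_\nu$, define the pseudometric and the observables
$$\rho(x,y)=\lim_\omega\min\{1,\operatorname{dist}(x_\nu,y_\nu)\},\qquad g(x)=\lim_\omega g_\nu(x_\nu).$$
Let the semiflows act coordinatewise. Regularity makes $g$ continuous and gives
$$\rho(\varphi_u^tx,\varphi_u^sy)\le\Lambda|t-s|+e^{\Lambda s}\rho(x,y).$$
So this is a system in the sense of Section 2.

**Step 2: its separate dictionaries are exact.** Fix $w$, and form a matrix by evaluating $d+1$ of the functions $g_i\circ f_w^{\,j}$, $j\le d$, at $d+1$ points. For large $\nu$, the corresponding matrix of system $\nu$ has entries bounded by $\Lambda$ and lies entrywise within $1/\nu$ of a singular matrix. The limit determinant is therefore zero.

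Hence the increasing spaces $V_k=\operatorname{span}\{g_i\circ f_w^{\,j}:j\le k\}$ satisfy $\dim V_d\le d$. It follows that $V_k=V_{k+1}$ for some $k<d$. This space is invariant, so $d(w)\le d$.

**Step 3: return to the original systems.** By Theorem 3.1, $\dim H\le N(d,m)$. Choose a basis $\Psi$ of $H$ consisting of functions $g_{i_a}\circ f_{w_a}$, and take $B,A_u$ as in (2.1). Define $\Psi_\nu$ on $X_\nu$ using the same indices and schedules.

Since system $\nu$ is a counterexample, (3.1) fails for $\Psi_\nu,B,A_u$. So there are a schedule $w_\nu$ with $|w_\nu|\le1/\delta$ and a point $x_\nu$ at which the sum of the two pointwise errors exceeds $\delta/2$.

The schedules of size at most $1/\delta$ form a finite union of compact simplices, so $w=\lim_\omega w_\nu$ exists. By regularity, the errors are Lipschitz in the durations on these simplices, uniformly in $\nu$ and in the state. The limit system therefore has error at least $\delta/2$ at the schedule $w$ and the point $(x_\nu)_\nu$. This contradicts (2.1). ∎
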